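\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Probe}{\textnormal{\textsc{Probe}}}
\newcommand{\Shoot}{\textnormal{\textsc{Shoot}}}
\newcommand{\Search}{\textnormal{\textsc{Search}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{Tight Regret Exponents for Multilateral Trade\\ with Finitely Many Unknown Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intermediary repeatedly proposes a deal to a group of agents and learns only whether all of them accept. Regret $\widetilde O(\sqrt{K^dT})$ is known when a constant number $d$ of agents each compare their own price with one of $K$ unknown valuations, drawn i.i.d.\ over time. We determine the regret exponent when finiteness is kept, preferences are merely concave, and arrivals are adversarial.

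A deal consists of $d$ terms and a fee, which may be negative. The largest acceptable fee is one of $N$ unknown bounded concave functions of the terms, chosen in each round by an adaptive adversary. This covers side payments, inequity aversion and variable quantities. Given $N$, we achieve regret $(2dN)^{O(N)}T^{2/3}\log^9T$, which is polynomial in the dimension for fixed $N$. The exponent $2/3$ is optimal for all $d\ge1$ and $N\ge3$, even with i.i.d.\ types, and for long horizons a factor exponential in $\min\{d,N\}$ is unavoidable. For the original threshold preferences and constant $d$, we show that regret $\widetilde O(\sqrt{K^dT})$ remains achievable against an adaptive adversary. Our main tool is a cutting-plane method that does not know which type produced each cut.
\end{abstract}

\section{Introduction}

This paper is about learning to profit from deals that require unanimous consent. In each of $T$ rounds, an intermediary makes an offer to a new group of buyers and sellers. It keeps a margin if everyone agrees, and a single bit tells it whether this happened. Its performance is compared with that of the best fixed offer. Posted pricing \citep{KL03} and bilateral trade \citep{CCCFL21} are the smallest instances.

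For i.i.d.\ valuations with no further structure, the optimal regret is $\widetilde\Theta(T^{2/3})$ with one or two agents \citep{KL03,CLM26c}, and $\widetilde O(T^{3/4})$ is achievable with any constant number of agents \citep{CLM26a}. Learning is faster when the population has few types. \citet{BCLM26} obtain regret $O(\sqrt{K^dT}\log T)$ for a constant number $d$ of agents, each with at most $K$ unknown valuations. They also show that this is tight up to logarithms for $4\le K\le T^{1/(3d)}$.

Their result expresses an appealing principle. Finitely many types leave finitely many offers worth making, and these offers can be found at almost no cost. However, the proof uses two assumptions besides finiteness. Types arrive i.i.d., and each agent has \emph{threshold preferences}: it looks only at its own price. The second assumption fails if agents can compensate each other, care about what the others pay, or bargain over quantity. Finitely many offers still suffice in these cases, but they no longer form a grid.

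We ask how much of the principle survives without the two assumptions. The first can be dropped at a polylogarithmic cost. The second cannot: occasional side payments between one buyer and one seller already force regret $\Omega(T^{2/3})$. Our main theorem shows that the exponent gets no worse than this, for arbitrary bounded concave preferences, in every dimension, and against an adaptive adversary.

\subsection{Our Contributions}

In the \emph{concave model}, the learner chooses terms $z\in[0,1]^d$ and a fee $p\in[-1,1]$, and earns
\[
p\,\1\{p\le f_t(z)\}.
\]
It observes only the indicator. The \emph{type} $f_t:[0,1]^d\to[-1,1]$ describes the whole group. It is concave and belongs to an unknown set of at most $N$ functions. No smoothness or parametric form is assumed. The cumulative reward is discontinuous and can have exponentially many local maxima. Even for Lipschitz types, uniform discretization only gives the exponent $(d+2)/(d+3)$.

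\paragraph{A Dimension-Free Exponent}
Given $N$, our algorithm has regret
\[
(2dN)^{O(N)}\,T^{2/3}\log^9T
\]
against an adaptive adversary (Theorem~\ref{thm:main}). For a fixed number of types, this is polynomial in the number of agents and terms. Our guarantees are statistical, and we do not analyze running time.

\paragraph{Cutting Planes with Anonymous Types}
If the learner could question each type separately, it could find the best offer for each set of types by convex optimization. But the feedback reveals at most the \emph{unordered set} of values $f(z)$, and two types may be equally frequent and agree on large regions. Guessing the owner of every cut would create exponentially many cases in the number of cuts.

We arrange the search so that each type can mislead it only once. A misleading cut separates a type from the target offer. The search then crosses the cut and stays on its far side, where it never meets that type again. This finds a near-best offer for every set of types with $(2d)^{O(N)}$ noiseless queries, up to polylogarithmic factors in the accuracy and confidence (Theorem~\ref{thm:cover}). We then simulate these queries under adversarial arrivals.

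\paragraph{Threshold Preferences Against an Adversary}
For the preferences studied by \citet{BCLM26} and constant $d$, we obtain regret $O(\sqrt{K^dT}\log^{d+2}T)$ against an adaptive adversary, without knowing $K$ (Theorem~\ref{thm:threshold}). Thus their guarantee needs no stochastic assumption, up to logarithmic factors.

\paragraph{A Lower Bound with the Same Exponent}
In the concave model with $d\ge1$ and $N\ge3$, every algorithm has regret $\Omega\bigl((2^k/(k+1))^{1/3}T^{2/3}\bigr)$ on some i.i.d.\ instance once $T$ is large enough, where $k=\min\{d-1,\lfloor(N-3)/2\rfloor\}$ (Theorem~\ref{thm:lower}). Hence, for all fixed $d\ge1$ and $N\ge3$, the minimax regret is $\widetilde\Theta(T^{2/3})$ under both i.i.d.\ and adversarial arrivals. The exact dependence on $d$ and $N$ remains open.

\subsection{Related Work}

Pricing with finitely many unknown valuations goes back to \citet{CCP19}. For i.i.d.\ buyers, \citet{BCMG25} and \citet{LNOPZ25} established the rate $\widetilde O(\sqrt{KT})$. The extension to several agents by \citet{BCLM26} is the closest work to ours. Without finite support, one-bit feedback for threshold preferences is studied by \citet{CLM26a,CLM26b,CLM26c}. Finite structure is also exploited in contract design with few actions \citep{BCMG24}, and in Stackelberg games with adversarial sequences of \emph{known} types \citep{BBHP15}.

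Several of our ingredients have earlier sources. Optimization over one convex set from membership queries is classical \citep{GLS88}, and taking finite differences at a random point follows \citet{LSV18}. Branching on a small set of constraints that certifies optimality is familiar from optimization with few violated constraints \citep{M95}, where the constraints are given explicitly. Section~\ref{sec:threshold} uses exponential weights with a variance bonus \citep{ACFS02,BLLRS11}. It carries weights across refinements of a partition, as in the adversarial zooming of \citet{PS21}.

\section{Preliminaries}

Throughout, $T\ge2$ is known and $\|\cdot\|$ is the maximum norm. In round $t$, an adversary selects a reward function $r_t$. It may use the entire past, but not the learner's random choices in round $t$. The learner posts an offer $x_t$ and sees the trade indicator $Z_t$. We measure
\[
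\Reg_T=\E\Bigl[\sup_x\sum_{t=1}^Tr_t(x)-\sum_{t=1}^Tr_t(x_t)\Bigr].
\]
For i.i.d.\ rewards this is at least the pseudo-regret, for which we prove our lower bound.

\paragraph{The Concave Model}
Offers are points $x=(z,p)$ of $\cX=[0,1]^d\times[-1,1]$, and $p(x)$ denotes the fee of $x$. A type is a concave function $f:[0,1]^d\to[-1,1]$. We write
\[
h_f(z,p)=p-f(z),\qquad r_f(x)=p(x)\,\1\{h_f(x)\le0\}.
\]
The function $h_f$ is convex, and $f$ \emph{accepts} $x$ if $h_f(x)\le0$. An unknown set $\cF$ of at most $N$ types is fixed before the interaction, and $r_t=r_{f_t}$ with $f_t\in\cF$. A negative fee is a subsidy, and every type accepts the fee $-1$.

\paragraph{Multilateral Trade with Concave Preferences}
Consider $n$ agents, non-price terms $w$ such as quantities, and a vector $\tau$ of payments to the intermediary, negative for sellers. Agent $i$ agrees if $u_i(w,\tau)\ge0$. Suppose that $u_i$ is concave and that $u_i(w,\tau+s\1)=u_i(w,\tau)-s$ for all $s$. Write $\tau=p\1+\tau'$ with $\sum_i\tau'_i=0$, so that $p$ is the profit per agent. Then trade occurs exactly when
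\[
p\le f(w,\tau'):=\min_iu_i(w,\tau'),
\]
and $f$ is concave. If $(w,\tau')$ ranges over an affine image of a cube and utilities are bounded there, rescaling gives the concave model. Examples include:
\begin{itemize}[nosep]
\item private values, $u_i=v_i(w)-\tau_i$ with $v_i$ concave;
\item side payments within a coalition $C\ni i$, where $u_i=|C|^{-1}\sum_{j\in C}(v_j(w)-\tau_j)$;
\item the inequity-averse utilities of \citet{FS99}, applied to the payoffs $v_i-\tau_i$.
\end{itemize}
Note that $N$ counts types of the group, rather than types of a single agent.

\paragraph{The Threshold Model}
This is the formulation of \citet{BCLM26}. Offers are points $x\in[0,1]^d$, and $r_t(x)=g(x)\1\{V_t\preceq x\}$, where $\preceq$ is the coordinatewise order. The margin $g(x)=\beta-\langle\alpha,x\rangle$ is known, has $\alpha\in(0,1]^d$, and takes values in $[-1,1]$. Each coordinate of $V_t\in[0,1]^d$ belongs to an unknown set of size at most $K$.

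\paragraph{Concentration}
We use the following standard form of Freedman's inequality. Here $\E_t$ conditions on everything before the learner's random choices in round $t$.

\begin{lemma}\label{lem:conc}
Let $(X_t)$ be adapted with $|X_t|\le1/\gamma$. For a fixed interval of rounds and $L>0$, with probability at least $1-2e^{-L}$,
\[
\Bigl|\sum_t(X_t-\E_tX_t)\Bigr|\le\gamma\sum_t\E_tX_t^2+\frac L\gamma .
\]
\end{lemma}

\section{Why Does the Square-Root Rate Break Down?}\label{sec:example}

Consider bilateral trade in which the buyer pays $z+p$ and the seller receives $z-p$. A buyer with value $b$ and a seller with cost $s$ both agree when $p\le\min\{b-z,z-s\}$. If they can make side payments, they agree when $p\le(b-s)/2$, whatever $z$ is.

Take two frequent types that can make side payments, $f\equiv1$ and $f\equiv0$. Add a type of probability $\varepsilon$ that cannot, $f(z)=1-|z-\theta|$. All offers $(z,1)$ are within $\varepsilon$ of optimal, but only $(\theta,1)$ attracts the rare type. The trade probability is of constant order, so normalizing by it, as \citet{BCLM26} do, does not shrink this set of nearly optimal offers.

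An offer with fee $1-\Delta$ loses order $\Delta$ on the frequent types. It reaches the rare type for only an $O(\Delta)$ fraction of the values of $\theta$. Detecting that type takes order $\varepsilon^{-2}$ offers that reach it, so the search costs order $\varepsilon^{-2}$ for every choice of $\Delta$. Not searching costs $\varepsilon T$. The two costs balance at $T^{2/3}$. The case $k=0$ of Theorem~\ref{thm:lower} makes this argument rigorous.

\section{Candidate Offers from Anonymous Types}\label{sec:cover}

We first solve a noiseless problem. Let $\cH$ be an unknown set of at most $N$ types. A \emph{test} $(z,[p_1,p_2))$ asks whether some $f\in\cH$ has $f(z)\in[p_1,p_2)$. A set $X$ of offers is an \emph{$\varepsilon$-cover} of $\cH$ if, for every offer $x^\star$, some $x\in X$ satisfies
\[
r_f(x)\ge r_f(x^\star)-\varepsilon\qquad\text{for all }f\in\cH .
\]

\begin{theorem}\label{thm:cover}
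Given $N$ and $\varepsilon,\delta\in(0,1)$, there is a randomized procedure that makes at most
\[
Q=(2d)^{O(N)}\log^4\frac{2}{\varepsilon\delta}
\]
tests and outputs at most $Q$ offers. For every set $\cH$ of at most $N$ types, its output is an $\varepsilon$-cover with probability at least $1-\delta$.
\end{theorem}

Here is the idea with exact arithmetic. Let $S$ be the set of types that accept $x^\star$. Keep an \emph{anchor}, an offer accepted by all of $S$, and run a cutting-plane method. Walk from the anchor towards the current center, and stop the first time that some type switches from accepting to rejecting. All of $S$ still accept the stopping point, and the tangent plane there separates the center from the type that switched.

If the plane keeps $x^\star$, it is a valid cut. Otherwise that type is not in $S$. We then move the anchor just across the plane and continue on the far side, where that type accepts nothing. The second case occurs at most $N-1$ times, so we can afford to guess when it does.

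\paragraph{Normalization}
Put $\phi(z)=\frac\varepsilon8\1+(1-\frac\varepsilon4)z$ and replace each $f$ by $\tilde f=\frac{\varepsilon}{16}f\circ\phi$. A test for the new types is a test for the old ones. A concave function with values in $[-1,1]$ is $(16/\varepsilon)$-Lipschitz on the points at distance at least $\varepsilon/8$ from the boundary of the cube. Hence $\tilde f$ is $1$-Lipschitz and $|\tilde f|\le1/16$. Concavity also gives $f(\phi(z))\ge f(z)-\varepsilon/2$. Until the last step of this section we work with the normalized types, so each $h_f$ is $2$-Lipschitz.

\paragraph{Reading Tangent Planes}
At a random point, types with nearly equal values are likely to have nearly equal gradients. We can therefore compute tangent planes without labels. For $0<\eta\le1/100$, set
\[
\sigma(\eta)=\frac{\eta^4}{(100dN)^3}.
\]

\begin{lemma}\label{lem:probe}
There is a randomized routine $\Probe(z,\eta)$ that makes $O(dN\log(dN/\eta))$ tests and returns a list of \emph{reports} $(\lambda,y)$. Here $y\in\cX$ and $\lambda(z',p)=p-v-\langle q,z'-z\rangle$, and distinct reports have distinct \emph{values} $v$. With probability at least $1-\eta$ the probe \emph{succeeds}, meaning that $\cH$ splits into nonempty groups, one per report, such that for each report and each $f$ in its group:
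\begin{enumerate}[label=(\alph*),nosep]
\item $\|q\|_1\le2$, $|v-f(z)|\le\eta$, and $\|y-(z,v)\|\le\eta$;
\item some affine function $t_f\le h_f$ satisfies $|t_f-\lambda|\le\eta$ on $\cX$ and $t_f(y)\ge\sigma(\eta)$;
\item every $f'$ in a group with a larger value satisfies $h_{f'}(y)\le-\sigma(\eta)$.
\end{enumerate}
\end{lemma}

Thus $\lambda$ is an approximate tangent for its whole group:
\begin{equation}\label{eq:tangent}
\lambda\le h_f+\eta\ \text{ on }\cX,\qquad|\lambda(z,p)-h_f(z,p)|\le\eta\ \text{ for all }p .
\end{equation}
The offer $y$ lies just beyond the group's boundary, and will serve as a new anchor.

\paragraph{Finding the First Exit}
The routine $\Shoot(a,c,\eta)$ examines the segment $x(s)=a+s(c-a)$. It processes dyadic intervals of parameters, starting from $[0,1]$. To process $[s,s']$, it probes the terms of $x(s')$ with accuracy $\eta$, unless $s'$ has been probed already. The interval is \emph{suspicious} if some report at $s'$ satisfies
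\[
\lambda(x(s))\le\eta\qquad\text{and}\qquad\lambda(x(s'))>6\eta .
\]
Both halves of a suspicious interval are processed.

Call a report \emph{rising} if $\lambda(c)\ge\lambda(a)$. A probed parameter $s$ is a \emph{hit} if it has a rising report with $|\lambda(x(s))|\le6\eta$. If there is no hit, the routine returns \textsc{free}. Otherwise let $s$ be the smallest hit. Among the rising reports at $s$ with $\lambda(x(s))\le8\eta$, it returns the one with the largest $\lambda(x(s))$.

\begin{lemma}\label{lem:shoot}
As long as its probes succeed, $\Shoot(a,c,\eta)$ makes $O(N\log^2(1/\eta))$ probes. Suppose that they all succeed, and that $S\subseteq\cH$ satisfies $h_f(a)\le-100\eta$ for all $f\in S$.
\begin{enumerate}[label=(\roman*),nosep]
\item If the answer is \textnormal{\textsc{free}}, every $f\in S$ accepts $c$.
\item If the answer is a report $(\lambda,y)$ with group $\Gamma$, then $\lambda(c)\ge-6\eta$, and $h_f(y)\le-\sigma(\eta)$ for all $f\in S\setminus\Gamma$. Moreover, some point $b$ of the segment satisfies $\|y-b\|\le9\eta$ and $h_f(b)\le9\eta$ for all $f\in\Gamma$.
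\end{enumerate}
\end{lemma}

\paragraph{Crossing the Misleading Cuts}
For a large absolute constant $C_0$, define
\[
\rho_k=\frac{\varepsilon^2}{128\cdot20^k},\qquad m_0=\frac{\varepsilon^2\delta^2}{(C_0dN)^{6N}},\qquad\eta_k=\frac{m_k}{100},\qquad m_{k+1}=\sigma(\eta_k).
\]
Then $m_{k+1}\le\eta_k$ and $m_k\le\rho_k$ for all $k$. A \emph{cube of radius $\rho$} is a closed ball of the maximum norm in $\mathbb R^{d+1}$. The procedure calls $\Search(0,\cX,(\mathbf0,-1))$, defined as follows.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} $\Search(k,P,a)$, with depth $k$, polytope $P\subseteq\cX$ and anchor $a\in\cX$.
\begin{enumerate}[nosep]
\item Set $R=P$. While $\vol(R)\ge(\rho_k/2)^{d+1}$, let $c$ be the centroid of $R$ and run $\Shoot(a,c,\eta_k)$.
\begin{itemize}[nosep]
\item If it returns \textsc{free}, output $c$ and intersect $R$ with the \emph{fee cut} $\{p\ge p(c)\}$.
\item If it returns $(\lambda,y)$, intersect $R$ with the \emph{tangent cut} $\{\lambda\le\lambda(c)\}$.
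\end{itemize}
\item Select at most $d+2$ of the cuts so that every cube of radius $\rho_k/4$ inside $P$ contains a point violating a selected cut.
\item If $k<N-1$, call $\Search(k+1,P\cap\{\lambda\ge\rho_k/4\},y)$ for the report $(\lambda,y)$ of each selected tangent cut.
\end{enumerate}
\smallskip\hrule\medskip

Step 2 is possible by Helly's theorem. For $P$ and for each cut, the centers of the cubes of radius $\rho_k/4$ that it contains form a convex set. These sets have no common point, since the final $R$ has smaller volume than such a cube. Hence at most $d+2$ of them already have no common point.

\begin{lemma}\label{lem:search}
Suppose all probes succeed. Let $x^\star=(z^\star,p^\star)$ have $|p^\star|\le1/2$, and let $S\subseteq\cH$ be a nonempty set of types that accept it. Then some output offer is accepted by all of $S$ and has fee at least $p^\star-4\rho_0$.
\end{lemma}

\begin{proof}
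Call an offer \emph{good} if it has these two properties. Say that a call $\Search(k,P,a)$ is \emph{on track} if:
\begin{enumerate}[label=(I\arabic*),nosep]
\item $P$ contains a cube $B$ of radius $\rho_k$ consisting of good offers;
\item $h_f(a)\le-m_k$ for all $f\in S$;
\item some $D\subseteq\cH$ with $|D|\ge k$ satisfies $h_f\ge m_k$ on $\conv(P\cup\{a\})$ for all $f\in D$.
\end{enumerate}
The first call is on track. For (I1), center the cube at fee $p^\star-3\rho_0$ and at terms within $\rho_0$ of $z^\star$, chosen so that it fits in $\cX$. Its points are good because the types are $1$-Lipschitz. The other two conditions are immediate.

Consider a call that is on track. The cube concentric with $B$ of radius $\rho_k/4$ contains a point $x$ violating a selected cut. Let $c$ be the centroid at which this cut was made. If it is a fee cut, then $p(c)>p(x)$, and Lemma~\ref{lem:shoot}(i) shows that the output $c$ is good.

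Otherwise the cut comes from a report $(\lambda,y)$ with group $\Gamma$, and $\lambda(x)>\lambda(c)\ge-6\eta_k$. Put $P^+=P\cap\{\lambda\ge\rho_k/4\}$. We verify the three conditions for $(k+1,P^+,y)$.

Let $B^+$ be the cube of radius $\rho_{k+1}=\rho_k/20$ centered at $x+(\mathbf0,\rho_k/2)$. It lies in $B$. Since $\lambda$ is $3$-Lipschitz, on $B^+$ we have
\[
\lambda\ge-6\eta_k+\frac{\rho_k}{2}-\frac{3\rho_k}{20}\ge\frac{\rho_k}{4}.
\]
So $B^+\subseteq P^+$, which gives (I1).

By \eqref{eq:tangent}, every type in $\Gamma$ rejects the offers in $B^+$. Hence $\Gamma\cap S=\emptyset$, and Lemma~\ref{lem:shoot}(ii) gives (I2).

For (I3) we use $D\cup\Gamma$. The point $b$ of Lemma~\ref{lem:shoot}(ii) belongs to $\conv(P\cup\{a\})$, and $h_f(b)\le9\eta_k<m_k$ for $f\in\Gamma$. Thus $\Gamma\cap D=\emptyset$ and $|D\cup\Gamma|\ge k+1$. For $f\in\Gamma$, the affine function $t_f\le h_f$ is at least $\rho_k/4-\eta_k\ge m_{k+1}$ on $P^+$ and at least $m_{k+1}$ at $y$. It is therefore at least $m_{k+1}$ on $\conv(P^+\cup\{y\})$. Every point of this hull is within $9\eta_k$ of $\conv(P\cup\{a\})$, so each $f\in D$ has $h_f\ge m_k-18\eta_k\ge m_{k+1}$ there.

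Finally, $D\cup\Gamma$ is disjoint from the nonempty set $S$, so $k+1\le N-1$ and the recursive call is made. Thus every call that is on track outputs a good offer or makes a deeper call that is on track. The depth is bounded, so a good offer is output.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
There are at most $(d+2)^N$ calls. A halfspace whose boundary contains the centroid of a convex body keeps at most a $1-1/e$ fraction of its volume \citep{G60}. So a call at depth $k$ runs $\Shoot$ $O(d\log(1/\rho_k))$ times. Up to the first failure, there are thus $O((d+2)^NdN\log^3(1/\eta_k))$ probes at depth $k$. Each uses fresh randomness and fails with probability at most $\eta_k$. Since $\sum_k\eta_k\log^3(1/\eta_k)=O(\sqrt{m_0})$, the total failure probability is at most $\delta$ when $C_0$ is large.

We have $m_{k+1}\ge\eta_k^5\ge m_k^{10}$, and hence $\log(1/m_k)\le10^k\log(1/m_0)$. When all probes succeed, the number of tests is therefore
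\[
O\Bigl((d+2)^Nd^2N^2\,10^{4N}\log^4(1/m_0)\Bigr)\le(2d)^{O(N)}\log^4\frac2{\varepsilon\delta}.
\]
The same bound holds for the number of outputs. We stop the procedure if it would exceed these bounds.

To undo the normalization, map each output $(z,p)$ to $(\phi(z),16p/\varepsilon)$, discard offers outside $\cX$, and add one offer with fee zero. Fix an offer $(z^\star,p^\star)$, and let $S$ be the set of original types in $\cH$ that accept it. If $p^\star\le0$ or $S=\emptyset$, the zero-fee offer is at least as profitable on every type. Otherwise, the normalized types of $S$ accept $(z^\star,\frac\varepsilon{16}(p^\star-\frac\varepsilon2))$. By Lemma~\ref{lem:search}, some mapped output is accepted by all of $S$ and has fee at least
\[
p^\star-\frac\varepsilon2-\frac{64\rho_0}{\varepsilon}=p^\star-\varepsilon .
\]
Its fee lies in $[-\varepsilon,1]$. So it is not discarded, and it earns at least $-\varepsilon$ on the types outside $S$.
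\end{proof}

\section{Algorithm Description}\label{sec:alg}

An adversary can change the population between two tests, so we cannot simply run the procedure one test at a time. Instead, we store all tests requested so far and measure them \emph{simultaneously}. We read off answers only when the measurements split into clearly small and clearly large ones. The answers are then exactly those of some subset of $\cF$. There are only $2^N$ subsets, which bounds the number of tests ever requested.

\paragraph{Parameters}
Apply Theorem~\ref{thm:cover} with $\varepsilon=1/T$ and $\delta=2^{-N}/T$, and draw all the randomness of the procedure once, before the first round. It becomes a deterministic decision tree $\mathcal A$ of depth at most $Q$. Set
\[
J=2^NQ,\qquad L=\ln(2JT^3),\qquad E=4JLT^{2/3},\qquad w_j=(5N^2)^jE .
\]
The algorithm has $J$ slots for tests, initially empty, and each slot $i$ has a counter $\widehat n_i$. It also keeps a set $X$ of at most $J+1$ offers, initially one offer with fee zero.

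A scale $j\in\{0,\dots,N\}$ is \emph{clear} if every stored test satisfies one of
\begin{equation}\label{eq:answers}
\widehat n_i\le Nw_j+E\quad(\text{answer \emph{no}}),\qquad\widehat n_i>w_{j+1}-E\quad(\text{answer \emph{yes}}).
\end{equation}

We use Exp3.P \citep{ACFS02} with horizon $T$ and confidence $T^{-2}$. With $A$ arms and gains in $[0,1]$ chosen by an adaptive adversary, its regret is $O(\sqrt{AT}\log(AT))$ with probability at least $1-T^{-2}$; see also \citet[Section~3.2]{BC12}.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2.} At the start of each \emph{epoch}, reset all counters and start a new copy of Exp3.P on $X$. In each round:
\begin{enumerate}[nosep]
\item With probability $T^{-1/3}$, \emph{explore}. Draw a uniform slot $i$. If it holds a test $(z,[p_1,p_2))$, toss a fair coin. On heads, post $(z,p_1)$ and add $2JT^{1/3}Z_t$ to $\widehat n_i$. On tails, post $(z,p_2)$ and subtract $2JT^{1/3}Z_t$.
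\item Otherwise, post the offer chosen by Exp3.P and give it the gain $(1+r_t(x_t))/2$.
\item For each clear scale, run $\mathcal A$ with the answers \eqref{eq:answers}. If it requests a test that is not stored, store that test. If it terminates, add its output to $X$. As soon as something new has been added, end the epoch.
\end{enumerate}
\smallskip\hrule\medskip

If the drawn slot is empty, the algorithm posts a zero-fee offer. It does the same if the required fee is outside $[-1,1]$, and then updates the counter with the known answer to that fee. Additions that would exceed a capacity are skipped.

\section{Algorithm Guarantees}

We first show that clear scales give exact answers. This bounds the number of epochs. We then show that, in each epoch, $X$ covers the types of all but a few rounds.

\paragraph{Clean Event}
At any time, let $n_f$ be the number of rounds of the current epoch with $f_t=f$. For a stored test $(z,[p_1,p_2))$ in slot $i$, let $n_i$ be the sum of $n_f$ over the types with $f(z)\in[p_1,p_2)$. We say that these types \emph{meet} the test. Let $\mathcal E$ be the event that:
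\begin{enumerate}[label=(E\arabic*),nosep]
\item for every $\cH\subseteq\cF$, the tree $\mathcal A$ run on $\cH$ outputs a $(1/T)$-cover of $\cH$;
\item $|\widehat n_i-n_i|\le E$ for all stored tests at all times;
\item in every epoch, Exp3.P has regret $O(\sqrt{JT}L)$ on the rounds without exploration.
\end{enumerate}

\begin{lemma}\label{lem:clean}
$\Pr(\mathcal E)\ge1-3/T$.
\end{lemma}

\paragraph{Bounding the Number of Epochs}
For each scale $j$, put $\cH_j=\{f\in\cF:n_f>Nw_j+2E\}$.

\begin{lemma}\label{lem:epochs}
On $\mathcal E$, some scale is clear after every round, and the answers of each clear scale $j$ are the correct answers for $\cH_j$. No addition is skipped, and there are at most $3J$ epochs.
\end{lemma}

\paragraph{Regret Guarantee}
We can now prove the main result.

\begin{theorem}\label{thm:main}
In the concave model with at most $N$ types, Algorithm 2, given $N$ and $T$, satisfies
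\[
\Reg_T\le(2dN)^{O(N)}\,T^{2/3}\log^9T
\]
against every adaptive adversary. The constant in the exponent is absolute.
\end{theorem}

\begin{proof}
Work on $\mathcal E$. Fix any offer $x^\star$ and an epoch of length $\ell\ge2$. After its penultimate round, some scale $j$ is clear and nothing is added. By Lemma~\ref{lem:epochs}, the run of $\mathcal A$ on $\cH_j$ therefore terminated, and its output was already in $X$. By (E1), some $x\in X$ satisfies $r_f(x)\ge r_f(x^\star)-1/T$ for all $f\in\cH_j$.

Up to that round, types outside $\cH_j$ appeared at most $N(Nw_j+2E)\le w_{N+1}$ times in the epoch. Summing over the whole epoch gives
\[
\sum_tr_t(x^\star)\le\max_{x\in X}\sum_tr_t(x)+\frac\ell T+2w_{N+1}+2 .
\]
This also holds when $\ell=1$.

Now apply (E3), charge $2$ for each exploration round, and sum over at most $3J$ epochs. The expected number of exploration rounds is $T^{2/3}$, and the failure of $\mathcal E$ contributes at most $6$. Hence
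\[
\Reg_T=O\bigl(T^{2/3}+Jw_{N+1}+J\sqrt{JT}L\bigr)=O\bigl((5N^2)^{N+1}J^2L\,T^{2/3}\bigr).
\]
Substituting $J=(2d)^{O(N)}\log^4T$ proves the theorem.
\end{proof}

\section{Threshold Preferences Against an Adversary}\label{sec:threshold}

Algorithm 2 pays a constant for each exploration round, and Section~\ref{sec:example} explains why exploration cannot be free in general. With threshold preferences it can be. We replace an offer by a fair lottery between a less generous offer and a more generous one. If both lead to the same decision, the lottery earns at least as much as the original offer. If they often lead to different decisions, we have located a valuation.

\begin{theorem}\label{thm:threshold}
In the threshold model with constant $d$, there is an algorithm that does not know $K$ and satisfies $\Reg_T=O(\sqrt{K^dT}\log^{d+2}T)$ against every adaptive adversary.
\end{theorem}

\paragraph{Cells and Boxes}
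Let $H=\lceil\log_2(T+1)\rceil$, and let $\cG$ be the uniform grid on $[0,1]^d$ with $2^H$ points per axis. A \emph{block} is a set of consecutive grid values obtained by repeatedly halving an axis. The algorithm maintains a partition of each axis into blocks, initially trivial. Products of current blocks are \emph{cells}.

For $x\in\cG$, let $B_t(x)$ be the smallest product of blocks that contains both $x$ and the lower corner of its cell in round $t$. We call these sets the \emph{live boxes}, and denote their collection by $\cB_t$. If $B=B_t(x)$ has lower and upper corners $a_B$ and $b_B$, then
\begin{equation}\label{eq:box}
a_B\preceq x\preceq b_B,\qquad\tfrac12(a_B+b_B)\preceq x .
\end{equation}
Indeed, the points assigned to a live box are exactly those of its points that lie in the upper half of each non-singleton side. In particular, this set does not change while the box is live. A box stops being live when one of its sides is cut, and it never returns.

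Define the gain $u_t(x)=(1+r_t(x))/2$, and put
\[
u_t(B)=\frac{u_t(a_B)+u_t(b_B)}2,\qquad D_t(B)=\frac{\1\{V_t\preceq b_B\}-\1\{V_t\preceq a_B\}}2\in\{0,\tfrac12\}.
\]
For every $x\in\cG$,
\begin{equation}\label{eq:lottery}
u_t(x)\le u_t(B_t(x))+2D_t(B_t(x)).
\end{equation}
This is trivial if $D_t=1/2$. Otherwise the decisions at $a_B$, $x$ and $b_B$ agree, and \eqref{eq:box} gives $g(x)\le(g(a_B)+g(b_B))/2$.

\paragraph{The Algorithm}
Let $M$ be the smallest power of two that is at least $\max_{s\le t}|\cB_s|$. A \emph{stage} is a maximal run of rounds with the same $M$. All sums below are restricted to the current stage. Set
\[
\gamma=\frac1{2M+\sqrt{MT}},\qquad\Lambda=\ln(6|\cG|T^3).
\]

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 3.} In round $t$:
\begin{enumerate}[nosep]
\item Give $x\in\cG$ a probability proportional to $\exp\bigl(\frac\gamma6\sum_{s<t}\widetilde u_s(B_s(x))\bigr)$. Let $W_t(B)$ be the total probability of the points assigned to $B$, and let $P_t(B)=(1-\gamma|\cB_t|)W_t(B)+\gamma$.
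\item Draw a box $A_t\sim P_t$ and a uniform sign $\zeta_t$. Post $b_{A_t}$ if $\zeta_t=1$, and $a_{A_t}$ otherwise.
\item For $B\in\cB_t$, set
\[
\widehat u_t(B)=\frac{u_t(x_t)\1\{A_t=B\}}{P_t(B)},\qquad\widehat D_t(B)=\frac{\zeta_tZ_t\1\{A_t=B\}}{P_t(B)},\qquad\widetilde u_t(B)=\widehat u_t(B)+\frac{5\gamma}{P_t(B)}.
\]
\item A live box with $a_B\ne b_B$ is \emph{flagged} if $\sum_s\widehat D_s(B)>\gamma\sum_s1/P_s(B)+\Lambda/\gamma$, summing over the rounds in which it was live. While some box is flagged, \emph{split} its cell: halve each non-singleton side of that cell in the partition of the corresponding axis.
\end{enumerate}
\smallskip\hrule\medskip

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Write $v_t(x)=1/P_t(B_t(x))$. The variables $\widehat u_t(B_t(x))$ and $\widehat D_t(B_t(x))$ are conditionally unbiased. They are bounded by $1/\gamma$ and have conditional second moments at most $v_t(x)$. The variable $1/P_t(A_t)\le1/\gamma$ has conditional mean at most $M$ and second moment at most $M/\gamma$.

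Apply Lemma~\ref{lem:conc} with $L=\Lambda$ to these $2|\cG|+1$ sequences and to all intervals of rounds. In each application, condition on the history before the interval, and set the variables to zero after the stage ends. With probability at least $1-1/T$, all the resulting inequalities hold. We work on this event.

\emph{Number of boxes.} A flagged box has $D_s(B)>0$ for some $s$. So, for some coordinate $i$, the side of its cell has endpoints $\ell<V_{s,i}\le\ell'$. Each valuation lies in this way between the endpoints of at most $H$ blocks, and each block is halved at most once. There are therefore at most $dKH$ splits. Each cell contains at most $(H+1)^d$ live boxes, so
\begin{equation}\label{eq:M}
M\le2\bigl((1+dKH)(H+1)\bigr)^d .
\end{equation}

\emph{Optimism.} Fix a stage and $x\in\cG$. The box $B_t(x)$ changes at most $dH$ times. Consider a maximal run of rounds in which it equals $B$. The box was not flagged before the last round of this run. By concentration, the sum of $D_t(B)$ over the run is at most $2\gamma\sum_tv_t(x)+2\Lambda/\gamma+1$. (If $a_B=b_B$, the sum is zero.) Over the stage, we also have
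\[
\sum_tu_t(B_t(x))\le\sum_t\widehat u_t(B_t(x))+\gamma\sum_tv_t(x)+\frac\Lambda\gamma .
\]
When we combine these bounds using \eqref{eq:lottery}, the variance terms total $5\gamma\sum_tv_t(x)$. This is exactly the bonus in $\widetilde u_t$, so
\begin{equation}\label{eq:opt}
\sum_tu_t(x)\le\sum_t\widetilde u_t(B_t(x))+O(dH\Lambda/\gamma).
\end{equation}

\emph{Exponential weights.} We have $0\le\frac\gamma6\widetilde u_t\le1$. The usual potential argument, based on $e^s\le1+s+s^2$, gives
\[
\sum_t\widetilde u_t(B_t(x))\le\frac{6\ln|\cG|}\gamma+\sum_t\sum_BW_t(B)\Bigl(\widetilde u_t(B)+\frac\gamma6\widetilde u_t(B)^2\Bigr).
\]
Since $\gamma M\le1/2$, we have $W_t/P_t\le1+2\gamma M\le2$. Therefore
\[
\sum_BW_t(B)\widetilde u_t(B)\le u_t(x_t)+12\gamma M,\qquad\sum_BW_t(B)\widetilde u_t(B)^2\le\frac4{P_t(A_t)}+100\gamma M .
\]
Concentration gives $\sum_t1/P_t(A_t)\le2MT+\Lambda/\gamma$. Together with \eqref{eq:opt}, the regret against $x$ in the stage is $O(\gamma MT+dH\Lambda/\gamma)$. For $M\le T$ this is $O(dH\Lambda\sqrt{MT})$, and for $M>T$ the latter bound is trivial. As $M$ at least doubles between stages, \eqref{eq:M} yields the claimed rate against every grid point.

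\emph{Discretization.} If $g(x)<0$, the offer $\mathbf0$ is at least as good as $x$ in every round. If $g(x)\ge0$, rounding $x$ up to $\cG$ loses at most $\|\alpha\|_1/T\le2/T$ per round. Discretization and the failure event thus contribute $O(1)$.
\end{proof}

\section{A Lower Bound with the Same Exponent}

We return to the concave model.

\begin{theorem}\label{thm:lower}
Let $k\ge0$ be an integer, and let $d\ge k+1$, $N\ge2k+3$ and $T\ge32\cdot2^k(k+1)^2$. For every algorithm there is an i.i.d.\ instance with at most $N$ concave types on which the pseudo-regret is at least
\[
\frac1{121}\Bigl(\frac{2^k}{k+1}\Bigr)^{1/3}T^{2/3}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The construction uses $2k$ linear types to make all $2^k$ vertices of a cube equally profitable. One further coordinate has no effect on these types, so each vertex carries a segment of optimal offers, as in Section~\ref{sec:example}. A rare type rejects all these offers, except for one hidden point on one hidden segment. A concave function can be modified near one vertex of a cube without changing elsewhere, so the learner must pay separately for exploring each segment.

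\appendix

\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Since $e^s\le1+s+s^2$ for $|s|\le1$, we have $\E_te^{\pm\gamma X_t}\le\exp(\pm\gamma\E_tX_t+\gamma^2\E_tX_t^2)$. Hence $\exp\bigl(\pm\gamma\sum_t(X_t-\E_tX_t)-\gamma^2\sum_t\E_tX_t^2\bigr)$ has expectation at most one. Apply Markov's inequality for each sign.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Put $r=\eta/16$, $\kappa=\eta/(16d)$ and $\sigma=\sigma(\eta)$. Let $\xi$ be the power of two in $(\kappa\sigma/2,\kappa\sigma]$. At any given terms, we can find the set of values of the types, rounded down to multiples of $\xi$, with $O(N\log(1/\xi))$ tests. To do so, start from $[-1,1)$ and recursively halve the intervals that test positive.

\emph{The routine.} Draw $\tilde z=(1-2r)z+rU$, with $U$ uniform on $[0,1]^d$. Then $\|\tilde z-z\|\le2r$, and each $\tilde z+\sigma e_i$ belongs to the cube. Find the rounded values at $\tilde z$ and at these $d$ points.

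Sort the rounded values at $\tilde z$, and divide them into clusters at all gaps larger than $8\sigma$. The clusters define the groups. Consider a cluster with smallest element $v^-$ and largest element $v$. Moving to $\tilde z+\sigma e_i$ changes each rounded value by at most $2\sigma$. So the rounded values of this group at that point are exactly those in $[v^--2\sigma,v+2\sigma]$. Let $v_i$ be the smallest of them. The report of the cluster has value $v$, slopes $q_i=(v_i-v^-)/\sigma$, and $y=(\tilde z,v+4\sigma)$.

\emph{A good event.} Almost surely all types are differentiable at $\tilde z$. We show that, with probability at least $1-\eta$, for all $f,f'\in\cH$ and all $i$,
\begin{gather}
\Bigl|\frac{f(\tilde z+\sigma e_i)-f(\tilde z)}\sigma-\partial_if(\tilde z)\Bigr|\le\kappa,\label{eq:g1}\\
|f(\tilde z)-f'(\tilde z)|\le9N\sigma\quad\Longrightarrow\quad|\partial_if(\tilde z)-\partial_if'(\tilde z)|\le3\kappa.\label{eq:g2}
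\end{gather}
Fix $f,f',i$ and the other coordinates of $\tilde z$. Along the remaining line, the right derivatives of $f$ and $f'$ are monotone and lie in $[-1,1]$. The line thus splits into at most $6/\kappa$ intervals, on each of which both derivatives vary by at most $\kappa$.

Within one interval, \eqref{eq:g1} can fail only within distance $\sigma$ of the right endpoint. If \eqref{eq:g2} fails somewhere in the interval, then the derivative of $f-f'$ has constant sign and magnitude at least $\kappa$ throughout it. The premise of \eqref{eq:g2} then holds on a set of length at most $18N\sigma/\kappa$. The coordinate $\tilde z_i$ is uniform on an interval of length $r$, so the total failure probability is at most
\[
dN^2\cdot\frac6\kappa\cdot\frac{\sigma+18N\sigma/\kappa}r\le\frac{114\,dN^3\sigma}{\kappa^2r}=\frac{114\cdot16^3}{10^6}\,\eta\le\eta .
\]

\emph{The three properties.} Work on this event, and let $f$ belong to a group $\Gamma$. The true values of $\Gamma$ at $\tilde z$ are within $9N\sigma$ of each other and of $v$. When we move to $\tilde z+\sigma e_i$, the change in their minimum lies between the smallest and the largest individual change. By \eqref{eq:g1} and \eqref{eq:g2}, and allowing for rounding,
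\[
|q_i-\partial_if(\tilde z)|\le\kappa+3\kappa+\xi/\sigma\le5\kappa .
\]
Since $\|\nabla f(\tilde z)\|_1\le1$, we get $\|q\|_1\le2$. Also $|v-f(z)|\le9N\sigma+2r\le\eta$ and $\|y-(z,v)\|\le\max\{2r,4\sigma\}\le\eta$. This proves (a).

For (b), take $t_f(z',p)=p-f(\tilde z)-\langle\nabla f(\tilde z),z'-\tilde z\rangle$, which is at most $h_f$ by concavity. On $\cX$ we have $|t_f-\lambda|\le9N\sigma+5d\kappa+2r\le\eta$. As $f(\tilde z)<v+\xi$, we also have $t_f(y)\ge3\sigma$.

For (c), a type $f'$ in a higher cluster has $f'(\tilde z)>v+8\sigma$, so $h_{f'}(y)<-4\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shoot}]
\emph{Number of probes.} Each function $s\mapsto\lambda(x(s))$ has slope at most $4$, so suspicious intervals are longer than $\eta$. Charge each suspicious interval to one type in the group of a report that makes it suspicious.

Suppose two intervals of equal length are charged to $f$. Let $s_1<s_2$ be their right endpoints, let $\lambda_1,\lambda_2$ be their reports, and put $g_j=\lambda_j(x(s_j))>6\eta$. The function $\lambda_1$ grows by at least $g_1-\eta$ over each interval of this length. By \eqref{eq:tangent},
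\[
g_2\ge h_f(x(s_2))-\eta\ge\lambda_1(x(s_2))-2\eta\ge2g_1-3\eta\ge\tfrac32g_1 .
\]
All these values are at most $2$. So each type is charged $O(\log(1/\eta))$ times for each of $O(\log(1/\eta))$ lengths, which gives the count.

\emph{Every exit of $S$ is detected.} We claim that, if $f\in S$ and $h_f(c)>0$, then some hit $s'$ has $h_f(x(s'))\le7\eta$. Take a shortest processed interval $[s,s']$ with $h_f(x(s))\le0<h_f(x(s'))$. One exists because $[0,1]$ qualifies. It is not suspicious, since otherwise one of its halves would qualify.

Let $\lambda$ be the report for $f$ at $s'$. By \eqref{eq:tangent}, $\lambda(x(s))\le\eta$ and $\lambda(x(s'))>-\eta$. Since the interval is not suspicious, $\lambda(x(s'))\le6\eta$. Finally, $\lambda(a)\le-99\eta$, so the report is rising. This proves the claim, and (i) follows.

\emph{The returned report.} Let $s$ be the smallest hit and put $b=x(s)$. The returned report is rising and has $-6\eta\le\lambda(b)\le8\eta$, so $\lambda(c)\ge-6\eta$. Since $\lambda(b)=p(b)-v$, Lemma~\ref{lem:probe}(a) gives $\|y-b\|\le9\eta$ and $h_f(b)\le9\eta$ for $f\in\Gamma$.

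Now let $f\in S\setminus\Gamma$. If $h_f(b)>7\eta$, then convexity and $h_f(a)<0$ imply $h_f>7\eta$ on the whole segment from $b$ to $c$. The claim would then give an earlier hit. Hence $h_f(b)\le7\eta$, and the report $\lambda'$ for $f$ at $s$ has $\lambda'(b)\le8\eta$.

If $\lambda'(b)>\lambda(b)$, then $\lambda'$ is rising because $\lambda'(a)\le-99\eta$. This contradicts the choice of $\lambda$. So $\lambda'$ has a larger value than $\lambda$, and Lemma~\ref{lem:probe}(c) gives $h_f(y)\le-\sigma(\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
The set $\cF$ is fixed before $\mathcal A$ is drawn, so (E1) fails with probability at most $2^N\delta=1/T$.

The increment of the counter of a test $(z,[p_1,p_2))$ has conditional mean $\1\{f_t(z)\in[p_1,p_2)\}$. Its magnitude is at most $2JT^{1/3}$, and its conditional second moment is at most $4JT^{1/3}$. Lemma~\ref{lem:conc} with $\gamma=1/(2JT^{2/3})$ bounds the error on an interval of rounds by $2T^{2/3}+2JLT^{2/3}\le E$. A union bound over $J$ slots and $T^2$ intervals shows that (E2) fails with probability at most $1/T$.

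For (E3), each copy of Exp3.P is regarded as playing for $T$ rounds, with all gains equal to zero in exploration rounds and after its epoch ends. These gains are chosen adaptively, so the stated guarantee applies. There are at most $T$ copies, each failing with probability at most $T^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epochs}]
One of the $N+1$ intervals $(w_j,w_{j+1}]$ contains none of the counts $n_f$. For that $j$, each test has $n_i\le Nw_j$ or $n_i>w_{j+1}$. By (E2), this scale is clear.

Now let $j$ be any clear scale. A test answered \emph{no} has $n_i\le Nw_j+2E$, so no type of $\cH_j$ meets it. A test answered \emph{yes} has
\[
n_i>w_{j+1}-2E\ge3N^2w_j\ge N(Nw_j+2E),
\]
so some type of $\cH_j$ meets it.

Consequently, every stored test lies on the path that $\mathcal A$ follows for some subset of $\cF$. Every added offer is output at the end of such a path. These $2^N$ paths contain at most $J$ tests and $J$ offers, so the capacities suffice. Each completed epoch adds a new test or the output of a new path. Hence there are at most $J+2^N+1\le3J$ epochs.
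\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

After an affine change of coordinates, write the terms as $(y,s)\in[-1,1]^k\times[0,1]$. Any remaining coordinates are ignored by all types. Set
\[
w=\frac1{4(k+1)},\qquad A=\frac14+kw,\qquad M=\frac{2^kw}4,\qquad\varepsilon=\Bigl(\frac MT\Bigr)^{1/3}.
\]
The assumption on $T$ says that $\varepsilon\le w/2$.

\paragraph{The Instances}
In every instance, the type $f\equiv1$ has probability $1/4$, and each of the $2k$ types $\pm y_i$ has probability $w$. A rare type has probability $\varepsilon$, and $f\equiv0$ has the remaining probability.

For a vertex $u\in\{-1,1\}^k$, the distance $\|y-u\|_1=k-\langle u,y\rangle$ is affine on the cube. Put $\varrho(y)=\min_u\|y-u\|_1=k-\|y\|_1$. In the reference instance, the rare type is $f_0=\min\{1,\varrho\}$. In the instance indexed by $\omega=(u,\theta)\in\{-1,1\}^k\times[0,1]$, it is
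\[
f_\omega(y,s)=\min\Bigl\{1,\ \min_{u'\ne u}\|y-u'\|_1,\ \|y-u\|_1+1-|s-\theta|\Bigr\}.
\]
For $k=0$, there is one vertex and the middle term is omitted. All these types are concave, and $0\le f_0\le f_\omega\le1$.

At a positive fee, at most one of the types $y_i$ and $-y_i$ accepts. The trade probability at such a fee therefore lies in $[1/4,1/2]$ in every instance.

\paragraph{Gaps in the Reference Instance}
Fix an offer $x=(y,s,p)$ with $p>0$, and first ignore the rare type. If $|y_i|<p$ for some $i$, the expected profit is at most $A-w$. Otherwise $\varrho(y)\le k(1-p)$, and the profit is
\[
pA\le A-\frac{1-p}4\le A-w\bigl(\varrho(y)+1-p\bigr).
\]
The rare type adds at most $\varepsilon\le w/2$, and only when $\varrho(y)+1-p\ge1$. Thus the optimal profit is $A$, attained at every vertex with fee one. The suboptimality gap satisfies
\begin{equation}\label{eq:gap}
\Delta_0(x)\ge\frac w2\min\{1,\varrho(y)+1-p\}.
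\end{equation}

\paragraph{Informative Offers Are Costly}
Call $x=(y,s,p)$ \emph{informative} for $\omega$ if $f_0(y,s)<p\le f_\omega(y,s)$. At all other offers, instance $\omega$ and the reference instance have the same feedback distribution.

If $x$ is informative for $(u,\theta)$, then $p>0$, the vertex $u$ is the unique nearest vertex to $y$, and $|s-\theta|\le\varrho(y)+1-p$. For uniformly random $\omega$, \eqref{eq:gap} gives
\[
\Pr_\omega(x\text{ is informative})\le2^{1-k}\min\{1,\varrho(y)+1-p\}\le\frac{\Delta_0(x)}M
\]
when $p>0$. For $p\le0$, the probability is zero.

Let $I_\omega$ count the rounds whose offer is informative for $\omega$, and let $\bar I$ be the average of $\E_0I_\omega$ over $\omega$. Here $\E_0$ refers to the reference instance. The pseudo-regret on that instance is at least $M\bar I$. If $\bar I\ge1/(48\varepsilon^2)$, it is at least $M/(48\varepsilon^2)=\varepsilon T/48$.

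\paragraph{Change of Measure}
Suppose instead that $\bar I<1/(48\varepsilon^2)$. Since $M\ge1/16$, we have $\varepsilon^2T=M^{2/3}T^{1/3}\ge1/12$, and so $\bar I\le T/4$.

An informative round compares Bernoulli laws with parameters in $[1/4,1/2]$ that differ by $\varepsilon$. Their KL divergence is at most $\varepsilon^2/(3/16)\le6\varepsilon^2$. The chain rule and Pinsker's inequality give
\[
\E_\omega I_\omega\le\E_0I_\omega+T\sqrt{3\varepsilon^2\,\E_0I_\omega},
\]
where $\E_\omega$ refers to instance $\omega$. By Jensen's inequality, the right side averages to at most $T/4+T/4$. Hence some $\omega=(u,\theta)$ has $\E_\omega I_\omega\le T/2$.

In that instance, the offer $(u,\theta,1)$ earns $A+\varepsilon$, while each uninformative offer earns at most $A$. The pseudo-regret is therefore at least $\varepsilon T/2$.

In both cases, some instance has pseudo-regret at least
\[
\frac{\varepsilon T}{48}=\frac1{48}\Bigl(\frac{2^k}{16(k+1)}\Bigr)^{1/3}T^{2/3}\ge\frac1{121}\Bigl(\frac{2^k}{k+1}\Bigr)^{1/3}T^{2/3},
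\]
as claimed.\qed

\end{document}
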